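# On the exact cost of strengthening the optimality conditions of loop-free water networks with multiple contaminants

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the necessary conditions of Savelski and Bagajewicz (Chem. Eng. Sci. 58 (2003) 5349) can be strengthened at a single process, for water networks with fixed loads and no recycle loops. We first prove a sharper condition. It is the strongest cost-free strengthening that depends only on the data and feed of one process and ignores contaminants which that process does not produce. We then consider rules on the blend of streams entering a process that are independent of process size, closed under limits and not relaxed by trace contaminants. For every such rule, the worst-case fresh water penalty over plants with any number of contaminants equals a dilution factor computed from a single process. In particular, requiring key component monotonicity of each stream, instead of the combined stream, has a worst-case penalty of exactly $e=2.718\ldots$

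*Keywords:* Water allocation; Multiple contaminants; Key component; Worst-case analysis

## 1. Introduction

Reusing the effluent of one process in another lowers both the fresh water intake and the wastewater output of a plant. The problem of choosing the connections goes back to Takama et al. (1980) and Wang and Smith (1994). With one contaminant, necessary conditions of maximum outlet concentration and of monotonicity hold (Savelski and Bagajewicz, 2000). They are strong enough to give an exact design procedure (Savelski and Bagajewicz, 2001).

Savelski and Bagajewicz (2003) extended these conditions to several contaminants. For the types of process specified in their theorems, some component reaches its outlet limit, and at a head process the *key* component does. Moreover, the concentration of the key component does not fall between the combined incoming wastewater and the outlet. These statements leave three things open. They do not identify the limiting component of an intermediate process, they give no monotonicity for the other components, and they say nothing about an individual pipe.

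Work on multiple contaminants has concentrated on computing networks, by tree search (Bagajewicz et al., 2000), global optimization (Karuppiah and Grossmann, 2006), ordering heuristics (Liu et al., 2009) and linear targeting (Yang and Grossmann, 2013). Worst-case ratios are known for relaxations and restrictions of the related pooling problem (Dey and Gupte, 2015); Letsios et al. (2019) survey such results. To our knowledge, it has not been determined whether the conditions of 2003 can be strengthened, or how much water a stronger condition can waste.

We answer both questions for loop-free networks. Theorems 1 and 2 give a sharper condition on the feed of a process and show that it is the last one available at no cost. Theorems 3 and 4 give matching upper and lower bounds on the cost of every *regular* design rule, as defined in Section 2. The lower bound, which is the main construction, turns an obstacle at one process into a loss for a whole plant. Theorems 5–7 give the values in Table 1. Our upper bounds develop the bypass argument of Savelski and Bagajewicz (2000, 2003).

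**Table 1.** Exact worst-case ratio to the minimum fresh water, over plants with any number of contaminants. The parameter $\gamma\in(0,1]$ bounds the dominance ratio of each process (Section 2); $\gamma=1$ is no restriction.

| Requirement at every process | Ratio |
|---|---|
| Key component monotone in each stream | $1+(e^\gamma-1)/\gamma$, which is $e$ for $\gamma=1$ |
| Two leading components monotone in each stream | unbounded |
| No stream above the outlet limit in the $r$ leading components | $r+1$ |
| Key component at its outlet limit | $1/(1-\gamma)$, unbounded for $\gamma=1$ |
| Some component at its limit, and all components monotone in the combined wastewater | $2$ |

Section 2 gives the model and the definitions. Section 3 contains the theorems and ends with a small example.

## 2. Problem statement

A plant has finitely many processes and contaminants. Process $j$ has a load vector $L_j\ge 0$, $L_j\ne0$, maximum inlet concentrations $a_j$ and maximum outlet concentrations $b_j$, with $0\le a_j<b_j$. Vector inequalities are componentwise. Fresh water is free of contaminants.

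A *network* consists of nonnegative fresh water flows $f_j$, reuse flows $x_{ij}$ and discharges $y_j$, with nonnegative inlet and outlet concentrations $u_j$ and $c_j$, such that

$$F_j=f_j+\sum_i x_{ij}=y_j+\sum_i x_{ji}>0, \tag{1}$$

$$F_ju_j=\sum_i x_{ij}c_i,\qquad c_j=u_j+L_j/F_j,\qquad u_j\le a_j,\qquad c_j\le b_j. \tag{2}$$

If $x_{ij}>0$, then $i$ is a *precursor* of $j$ and $j$ is a *receiver* of $i$. Any connection may be used, provided the connections form no directed loop.

The objective is to minimize $W=\sum_jf_j=\sum_jy_j$. Using only fresh water is feasible, and for each order of the processes the networks with bounded $W$ form a compact set. Hence the minimum $W^*$ is attained. We omit the index $j$ when discussing one process.

**Definition.** The first item below is from Savelski and Bagajewicz (2003).

- *Key component:* The base fresh water of component $s$ is $G_s=L_s/b_s$. The key component $k$ has the largest value, denoted $G$. Every network has $F\ge G$.
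- *Leading components:* The $r$ leading components are the $r$ components of positive load with the largest $G_s$, or all of them if there are fewer than $r$. Ties, here and for the key, are broken by the order in which the contaminants are listed.
- *Dominance ratio:* The largest value of $G_s/G$ for $s\ne k$, or zero if there is only one contaminant.
- *Saturation:* Let $T=\{s:c_s=b_s\}$. The process is saturated if $T\neq\emptyset$. Since $a<b$, every $s\in T$ has $L_s>0$.

*Blend:* A blend is a finitely supported probability distribution $p$ on nonnegative concentration vectors. Its mean is $\bar p$. The blend of a process in a network gives weight $x_{ij}/F_j$ to $c_i$ and weight $f_j/F_j$ to the zero vector. A blend is *admissible* for the process $\pi=(L,a,b)$ if $\bar p\le a$. Its least feasible flow is then

$$\Phi(p)=\max_s\frac{L_s}{b_s-\bar p_s}\ \ge G, \tag{3}$$

and the process is saturated exactly when $F=\Phi(p)$.

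*Rule:* A rule assigns to each process $\pi$, on any finite list of contaminants, a set $R(\pi)$ of admissible blends. A network *obeys* the rule if the blend of each process lies in its set. A rule is *regular* if it has the following properties.

- **(R1)** $R(tL,a,b)=R(L,a,b)$ for all $t>0$.
- **(R2)** If blends in $R(\pi)$, supported in a common bounded set, converge weakly to a blend $p$, then $p\in R(\pi)$.
- **(R3)** For each $\pi$ there is a $\delta>0$ with this property. Let $\pi'$ be obtained from $\pi$ by adding any number of contaminants, each with $L_s/(b_s-a_s)\le\delta$. Then deleting the added coordinates from a blend in $R(\pi')$ gives a blend in $R(\pi)$.

The last property says that adding trace contaminants does not excuse a violation.

*Dilution factor:* A number $K\ge1$ is *sufficient* for $R$ at $\pi$ if

$$\text{for every blend }\mu\text{ with }K\bar\mu\le a\text{ there is a }p\in R(\pi)\text{ with }p\le K\mu. \tag{4}$$

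Here $p\le K\mu$ compares the weights at each point. Thus the process is offered streams that are on average $K$ times cleaner than it needs, and it may raise the share of any of them by a factor of at most $K$. If $K$ is sufficient, so is every larger number. The dilution factor $\kappa(R,\pi)$ is the infimum of the sufficient numbers, or $\infty$ if there are none.

*Penalty:* For a requirement on networks, let $W_{\rm req}$ be the infimum of $W$ over the networks that meet it. Its penalty over a class of plants is the supremum of $W_{\rm req}/W^*$ over the class.

## 3. Limits of the necessary conditions of optimality

We begin with what can be added at no cost. Consider the following condition at a process: it is saturated, and there are weights $\lambda_s\ge0$, $s\in T$, with sum one, such that

$$f\sum_{s\in T}\lambda_s\frac{c_{i,s}}{L_s}<1\qquad\text{for every precursor } i. \tag{5}$$

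**Theorem 1.** (Sharper Necessary Condition).

(a) *Every plant has an optimal network in which all processes satisfy condition* (5).

(b) *In every optimal network, each process with $f>0$ and $y>0$ satisfies condition* (5) *with $\le$ in place of $<$.*

**Proof.** We use the following bypass step. Suppose that a process with feed $f,(x_i)$ can operate feasibly on a part of it, $f'\le f$ and $x_i'\le x_i$. Divide its new outlet, and each unused stream, among its receivers and its discharge in the same proportions as the old outlet.

Together these streams have flow $F$ and carry the contaminant amounts $Fc$. Hence no other process sees a change in total flow or in concentration. New reuse pipes run from precursors to receivers, so no loop appears. Fresh water that would go directly to discharge is not drawn, and $W$ falls by $(f-f')y/F$.

If $T=\emptyset$, all feed streams can be multiplied by $1-\varepsilon$ for small $\varepsilon>0$. This lowers $F$, and it lowers $W$ if $f,y>0$. If $T\ne\emptyset$ and there are no precursors, condition (5) holds trivially.

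In the remaining case, the minimax theorem for finite matrices gives

$$\rho:=\min_\lambda\max_i\ f\sum_{s\in T}\lambda_s\frac{c_{i,s}}{L_s}=\max_q\min_{s\in T}\frac{f\bar q_s}{L_s},$$

where $q$ ranges over probability vectors on the precursors and $\bar q=\sum_iq_ic_i$. Suppose that $\rho\ge1$. Take a maximizing $q$, put $t=1/\rho$, and set

$$x_i'=(1-\varepsilon)x_i-\varepsilon tfq_i,\qquad f'=(1-\varepsilon)f+\varepsilon tf\le f .$$

Then $F'=(1-\varepsilon)F$, and the new concentrations are

$$u'=u-\frac{\varepsilon tf\bar q}{F'},\qquad c'=c+\frac{\varepsilon(L-tf\bar q)}{F'}.$$

We have $u'\le u$, and $c'_s\le c_s$ for $s\in T$. The new feed is therefore feasible for small $\varepsilon>0$. The bypass step lowers $F$ without raising $W$, and it lowers $W$ if $\rho>1$ and $y>0$. This proves (b). For (a), choose an optimal network that minimizes $\sum_jF_j$. □

**Corollary 1.** *If a process with precursors satisfies condition* (5), *then one and the same component is at its outlet limit and is more concentrated at the outlet than in the combined incoming wastewater. The key component also has the second property.*

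**Proof.** Let $P=F-f$ and $c_P$ be the flow and concentration of the combined wastewater. The balance $Fc=Pc_P+L$ gives

$$F(c-c_P)=L-fc_P,\qquad P(c-c_P)=L-fc. \tag{6}$$

Averaging (5) over the precursors with weights $x_i/P$ yields an $s\in T$ with $fc_{P,s}<L_s$. By (6), $c_{P,s}<c_s$ and $fb_s<L_s$. Hence $f<G$ and $fc_k<L_k$. Applying (6) again gives $c_{P,k}<c_k$. □

**Remark.** Condition (5) is strictly stronger than these consequences. Take one contaminant with $L=10$, $a=1/2$ and $b=1$. Feed 5 units of fresh water, 1 unit at concentration 3 and 10 units at concentration 0.3. The outlet is at its limit and the combined wastewater has concentration $6/11<1$. Yet the left side of (5) equals 1.5 for the first precursor.

**Theorem 2.** (Completeness of the Condition). *Let a process have a feasible feed that satisfies condition* (5), *consisting of fresh water $f$ and flows $x_i>0$ at concentrations $c_i$, $i=1,\dots,D$. Then the process can be placed in a plant with $D$ more processes, and $D$ more contaminants for which it has zero load, so that the following holds. Every optimal network in which all processes are saturated gives it exactly this feed.*

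**Proof.** For each $i$, add a source process $i$ and a tracer $i$. Source $i$ has zero inlet limits. It has loads $x_ic_i$ of the original contaminants, with outlet limits $c_{i,s}+1$. It has load $x_i$ of tracer $i$ and no load of the other tracers, and its tracer outlet limits are 1. For the given process, tracer $i$ has inlet limit $x_i/F$ and outlet limit 2.

The given feed defines a network with $W=F$. Now consider an optimal network in which all processes are saturated. Source $i$ can take only fresh water, so its flow is exactly $x_i$. The feed of the given process therefore satisfies $x_i'\le x_i$, and optimality gives $f'\le f$. Write $F'=(1-\varepsilon)F$. If $\varepsilon=0$, the two feeds coincide.

Suppose that $\varepsilon>0$. The tracer limits give $g_i:=(1-\varepsilon)x_i-x_i'\ge0$, and

$$\sum_ig_i=f'-(1-\varepsilon)f\le\varepsilon f.$$

For $s\in T$ we have $\sum_ix_ic_{i,s}=Fb_s-L_s$, so the outlet limit becomes

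$$\varepsilon L_s\le\sum_ig_ic_{i,s}.$$

In particular $g\ne0$, and so $f>0$. Multiplying by $\lambda_s/L_s$, summing and using (5), we obtain $\varepsilon<\sum_ig_i/f\le\varepsilon$, a contradiction. □

**Corollary 2.** *Consider any condition on the data and feed of one process that is unaffected by contaminants for which the process has zero load. Suppose that every plant has an optimal network in which all processes are saturated and meet this condition. Then it holds for every feasible feed that satisfies condition* (5).

Any further condition of this kind must therefore cost water in some plant. The next two theorems determine the cost for regular rules.

**Theorem 3.** (Upper Bound on the Cost of a Rule). *Let $R$ be any rule, and let $K$ be sufficient for $R$ at every process of a plant. Then some network obeys $R$, saturates every process and uses at most $KW^*$ fresh water.*

**Proof.** Start from an optimal network. Regard each of its pipes as a channel that can carry several streams without mixing them. We treat the processes in an order in which precursors come first, and maintain this invariant: channel $ij$ carries a total flow $Kx_{ij}$ and total contaminant amounts $x_{ij}c_i$.

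At process $j$, collect the streams of the incoming channels and a fresh stream of flow $Kf_j$. The collection has flow $KF_j$ and carries $F_ju_j$. Its blend $\mu$ satisfies $K\bar\mu=u_j\le a_j$.

By (4), there is a blend $p\le K\mu$ allowed by the rule. Since $\bar p\le K\bar\mu=u_j$, Eqs. (2) and (3) give $\Phi(p)\le F_j$. Consequently,

$$\Phi(p)\,p\le KF_j\,\mu .$$

We can thus withdraw a feed with blend $p$ and flow $\Phi(p)$ from the collection. Run the process on this feed, which saturates it, and return its outlet to the collection as a new stream.

The collection again has flow $KF_j$, and it now carries $F_ju_j+L_j=F_jc_j$. Divide each of its streams among the outgoing channels and the discharge in the proportions $x_{ji}/F_j$ and $y_j/F_j$. This establishes the invariant on the outgoing channels.

Every withdrawn stream is either fresh water or the unmixed outlet of an earlier process. Connecting each directly to the process that withdraws it gives a loop-free network. Its fresh water intake is at most $K\sum_jf_j$. □

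Multiplying the whole intake by $K$ may look wasteful, because a designer could keep one reserve of clean water and reuse it wherever the rule is hard to meet. In the plants constructed next, each use contaminates such a reserve slightly, until it no longer helps.

**Theorem 4.** (Matching Lower Bound). *Let $R$ be regular, and suppose that $K\ge1$ is not sufficient for $R$ at $\pi$. Then there is a plant with $W^*\le1$ in which every network obeying $R$ uses more than $K$ units of fresh water. This holds even if loops and unsaturated processes are allowed.*

*Each process of the plant is obtained from $\pi$ by adding contaminants and rescaling the loads. The base fresh water of the added contaminants can be made an arbitrarily small fraction of that of the key component.*

**Proof.** Let $S$ be the list of contaminants of $\pi=(L,a,b)$. By (R1) we may scale $L$ so that $a+L\le b$. Let $G$ refer to this scaled process, and fix $\delta$ as in (R3); any smaller positive value also works.

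Let $\mu$ violate (4). It has weights $\mu_d>0$ at distinct points $z_d$, $d=1,\dots,D$. Thus $K\bar\mu\le a$, and no blend $p\le K\mu$ belongs to $R(\pi)$.

*Part (A): The plant.* Fix $N$ and put $\eta=K/N$. There is one process for each word $w=w_1\cdots w_m$ over $\{1,\dots,D\}$ of length $0\le m<N$. Put $\mu_w=\mu_{w_1}\cdots\mu_{w_m}$, with value 1 for the empty word. For each length, these numbers sum to one.

Each level $\ell=0,\dots,N-1$ has its own contaminants: a copy $S_\ell$ of $S$, and tracers $(\ell,0),\dots,(\ell,D)$. Choose $U$ at least as large as $K$, every $Kz_{d,s}$ and every $b_s$. Put $U'=U+U/\delta$. The data are given in Table 2.

**Table 2.** Data of the process $w$ of length $m$.

| Contaminants | Load divided by $\mu_w$ | Inlet limit | Outlet limit |
|---|---|---|---|
| $S_m$ | $L$ | $a$ | $b$ |
| $(m,0)$ | $\eta$ | $0$ | $U'$ |
| $(m,d)$, $d\ge1$ | $0$ | $K\mu_d$ | $U'$ |
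| $S_\ell$, $\ell<m$ | $\eta z_{w_{\ell+1}}$ | $U$ | $U'$ |
| $(\ell,w_{\ell+1})$, $\ell<m$ | $\eta$ | $U$ | $U'$ |
| Other tracers of levels $\ell<m$ | $0$ | $0$ | $U'$ |
| All contaminants of levels $\ell>m$ | $0$ | $U$ | $U'$ |

Outside the first row, the tabulated load is at most $U$ and the two limits differ by at least $U/\delta$. Up to the factor $\mu_w$, each process is therefore an extension of $\pi$ of the kind allowed in (R3).

*Part (B): The possible connections.* Suppose that $w'$, of length $m'$, feeds $w$, of length $m$.

- If $m'\le m$, the outlet of $w'$ contains the tracer $(m',0)$, whose inlet limit at $w$ is zero.
- If $m'>m$ and $w'_{\ell+1}\ne w_{\ell+1}$ for some $\ell<m$, the same is true of the tracer $(\ell,w'_{\ell+1})$.

Hence $w$ is a proper prefix of $w'$. In particular, loops are infeasible.

For bookkeeping, introduce a *marker*: a fictitious contaminant with load $\eta\mu_w$ at process $w$. Let $v_w$ be its outlet concentration. The total marker load is $\eta N=K$.

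Let $w$ have length $m$, and let $w'$ begin with $wd$. All processes upstream of $w'$ also begin with $wd$. At each of them, and at $w'$, the load of $S_m$ is $z_d$ times the marker load, and the load of $(m,d)$ equals the marker load. By linearity of the balances, the outlet of $w'$ has

$$\text{concentrations }v_{w'}z_d\text{ on }S_m,\qquad\text{concentration }v_{w'}\text{ of }(m,d), \tag{7}$$

and it contains no other tracer of level $m$.

*Part (C): A network with $W=1$.* Give each word $w$ of length $N-1$ the fresh flow $\mu_w$. Send the whole outlet of each process $wd$ to $w$. Then $F_w=\mu_w$, and at length $m$ the marker enters at concentration $v=\eta(N-m-1)$ and leaves at $v+\eta\le K$.

By (7), the inlet concentrations on $S_m$ are $v\bar\mu\le a$, so the outlet concentrations are at most $a+L\le b$. The tracer $(m,d)$, $d\geq 1$, has concentration $v\mu_d\le K\mu_d$. The tracer $(m,0)$ is absent at the inlet and leaves at concentration $\eta$.

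For levels $\ell<m$, Eq. (7) shows that the forbidden tracers are absent and that all other concentrations are at most $U$. For levels $\ell>m$, the concentrations are averages of those at the outlets of words of length $\ell$, so they too are at most $U$. The network is feasible, and $W^*\le1$.

*Part (D): Networks that obey the rule.* Suppose that, for infinitely many $N$, some network obeys $R$ and has $W\le K$. The overall marker balance is

$$\sum_wy_wv_w=K\ge\sum_wy_w .$$

Hence some $v_w\ge1$. Choose a longest such word $w$, and let $m$ be its length. By Part (B), all its precursors have marker concentration below 1. Since $F_w\ge\mu_wG$, the process itself raises the marker concentration by at most $\eta/G$.

Choose a stream in the feed of $w$ at random, in proportion to its flow. Let $V$ be its marker concentration, and put $J=d$ if it comes from a word beginning with $wd$. For fresh water put $J=0$, $V=0$ and $z_0=0$. We have shown that

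$$0\le V<1,\qquad \mathbb E(1-V)\le\eta/G. \tag{8}$$

By (7), the inlet limit of the tracer $(m,d)$ reads $\mathbb E[V\mathbf 1_{J=d}]\le K\mu_d$. Together with (8), this gives

$$\Pr(J=0)\le\eta/G,\qquad \Pr(J=d)\le K\mu_d+\eta/G\quad(d\ge1). \tag{9}$$

The blend of $w$, restricted to $S_m$, is the distribution of $Vz_J$. It belongs to $R(\pi)$ by (R1) and (R3).

Now let $N\to\infty$ along a subsequence on which each $\Pr(J=d)$ converges to a number $p_d$. By (8), $V\to1$ in probability. The restricted blends are supported in a common bounded set, and they converge weakly to the blend $p$ with weights $p_d$ at $z_d$, $d\ge1$. By (9), $p\le K\mu$, and by (R2), $p\in R(\pi)$. This contradicts the choice of $\mu$. Every sufficiently large $N$ therefore gives the required plant. □

**Corollary 3.** *The penalty of a regular rule $R$ over all plants is exactly $\sup_\pi\kappa(R,\pi)$. It is the same whether or not all processes are required to be saturated.*

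We now apply these bounds to monotonicity. Call a network *stream-monotone* if $c_{i,k_j}\le c_{j,k_j}$ whenever $x_{ij}>0$, where $k_j$ is the key component of $j$. This is the monotonicity condition of Savelski and Bagajewicz (2003), imposed on each pipe instead of on the combined wastewater.

**Theorem 5.** (Cost of Key Component Monotonicity in Each Stream). *Let $0<\gamma\le1$. Over plants with any number of contaminants in which every dominance ratio is at most $\gamma$, the penalty of stream monotonicity is exactly*

$$K(\gamma)=1+\frac{e^\gamma-1}{\gamma}.$$

*In particular, it is $e$ over all plants, and it exceeds 2 for every $\gamma>0$.*

**Proof.** Let $M(\pi)$ consist of the admissible blends $p$ such that

$$z_k\le\bar p_k+L_k/\Phi(p)\qquad\text{for every }z\text{ in the support of }p. \tag{10}$$

A stream-monotone network obeys $M$, because $F\ge\Phi(p)$. Conversely, a network that obeys $M$ and saturates every process is stream-monotone.

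The rule $M$ is regular. Property (R1) is immediate. For (R2), the right side of (10) is continuous in $\bar p$, and each support point of the limit is a limit of support points. For (R3), any $\delta<G$ leaves both $k$ and $\Phi$ unchanged.

By Theorems 3 and 4, it remains to show that $K(\gamma)$ is sufficient at every process with dominance ratio at most $\gamma$, and that each smaller $K\geq 1$ fails at some such process. Choose units so that all $b_s=1$ and $L_k=1$. Then $L_s\le\gamma$ for $s\ne k$. For a blend $\mu$, let $Z$ be the key concentration of a random stream, and put

$$\theta(\tau)=\Pr(Z\le\tau),\qquad I(\tau)=\int_0^\tau\theta(t)\,dt=\mathbb E(\tau-Z)_+ .$$

*Part (A): $K=K(\gamma)$ is sufficient.* Let $K\bar\mu\le a$, so that every $\bar\mu_s<1/K$. We claim that some $\tau\in[0,1]$ satisfies

$$\theta(\tau)\ge\frac1K+\gamma I(\tau). \tag{11}$$

Otherwise $e^{-\gamma\tau}\big(I(\tau)+1/(\gamma K)\big)$ is nonincreasing on $[0,1]$, which gives

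$$I(1)\le\frac{e^\gamma-1}{\gamma K}=1-\frac1K .$$

This is impossible, since $I(1)\ge1-\bar\mu_k>1-1/K$.

Take $\tau$ as in (11), and let $p$ be $\mu$ conditioned on $Z\le\tau$. Since $\theta(\tau)\ge1/K$, we have $p\le K\mu$, and so $p$ is admissible. Put

$$\Delta=\tau-\bar p_k=I(\tau)/\theta(\tau).$$

For the key component, $\bar p_k+\Delta L_k=\tau\le1$. For $s\ne k$, Eq. (11) gives

$$\bar p_s+\Delta L_s\le\frac{1/K+\gamma I(\tau)}{\theta(\tau)}\le1 .$$

By (3), $\Delta\le1/\Phi(p)$. Every stream of $p$ has $z_k\le\tau=\bar p_k+\Delta$, which proves (10).

*Part (B): No smaller $K$ is sufficient for all such processes.* Let $1\le K<K(\gamma)$. By continuity of $K(\gamma)$ we may assume $\gamma<1$, so that the key component below is unique. The numbers

$$K_D=1+\frac{(1+\gamma/D)^D-1}{\gamma}$$

tend to $K(\gamma)$. Choose $D$ and $\varepsilon>0$ so that $\beta:=1/K_D+\varepsilon<1/K$.

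The blend $\mu$ has streams $d=0,\dots,D$. Their key concentrations are $\tau_d=d/D$ for $d<D$, and $\tau_D=1+\varepsilon$. Their weights are defined by

$$\mu_0+\dots+\mu_d=\frac{(1+\gamma/D)^d}{K_D}\quad(d<D),$$

with $\mu_D$ the remainder. All weights are positive, because $(1+\gamma/D)^D=1+\gamma(K_D-1)\le K_D$. Summing geometric series gives

$$\theta(\tau_d)-\gamma I(\tau_d)=\frac1{K_D}\quad(d<D),\qquad I(1)=1-\frac1{K_D}. \tag{12}$$

Hence $\bar\mu_k\le1-I(1)+\varepsilon=\beta$.

Each stream $d$ also contains a contaminant of its own, at concentration $\beta/\mu_d$, which is absent from the other streams. The process has load 1 of the key component and load $\gamma$ of each of these contaminants. All its inlet limits are $K\beta<1$ and all its outlet limits are 1. Thus $K\bar\mu\le a$.

Suppose that some $p\le K\mu$ satisfies (10). Let $t$ be the largest index with $p_t>0$, and put $\Delta=\tau_t-\bar p_k$. Then $\Delta\le1/\Phi(p)$. Applying (3) to the key component gives $\tau_t\le1$, so $t<D$. Applying it to the contaminant of stream $d$ gives

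$$\beta p_d\le\mu_d(1-\gamma\Delta).$$

Multiply by $1-\gamma(\tau_t-\tau_d)\ge0$ and sum over $d\le t$. By (12),

$$\beta(1-\gamma\Delta)\le\big(\theta(\tau_t)-\gamma I(\tau_t)\big)(1-\gamma\Delta)=\frac{1-\gamma\Delta}{K_D}.$$

Since $\gamma\Delta<1$, this gives $\beta\le1/K_D$, a contradiction. □

**Remark.** With one contaminant, stream monotonicity costs nothing. In the network chosen in the proof of Theorem 1(a), all outlets are at their limits. A precursor with $c_i>b_j$ could be removed from the feed of $j$ without violating either limit, and the bypass step would then lower $\sum_jF_j$. Theorem 5 shows that many additional contaminants, each with an arbitrarily small base fresh water relative to the key, can raise the penalty from 1 to more than 2.

**Theorem 6.** (Cost of Three Other Strengthenings). *Over plants with any number of contaminants, the following hold.*

(a) *Requiring that no precursor exceed the outlet limit of its receiver in any of the receiver's $r\geq 1$ leading components has penalty $r+1$.*

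(b) *If all dominance ratios are at most $\gamma\in(0,1)$, requiring the key component of every process to be at its outlet limit has penalty $1/(1-\gamma)$.*

(c) *Requiring monotonicity in each stream for the two leading components of every process has infinite penalty.*

**Proof.** The corresponding rules require, respectively, that $z_s\le b_s$ on the support of $p$ for the leading components; that the key component attain the maximum in (3); and that (10) hold for both leading components. Each requirement implies its rule, and is equivalent to it when all processes are saturated.

The three rules are regular by the arguments used for $M$, with $\delta$ smaller than every positive $G_s$. We apply Theorems 3 and 4, in units where all $b_s=1$ and $G=1$.

(a) Let $K=r+1$ and $K\bar\mu\le a$. By Markov's inequality, the streams exceeding any one limit have weight at most $1/K$. The streams exceeding none of the $r$ limits thus have weight at least $1-r/K=1/K$. Conditioning on them gives the required $p\le K\mu$.

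For $1\le K<r+1$, take $r$ contaminants with unit loads and $r+1$ streams of equal weight. Stream 0 is clean, and stream $s$ contains only contaminant $s$, at concentration $1+\varepsilon$. Set $a_s=K(1+\varepsilon)/(r+1)$, which is below 1 for small $\varepsilon>0$. The rule permits only stream 0, whereas $p\le K\mu$ forces $p_0\le K/(r+1)<1$.

(b) Let $K=1/(1-\gamma)$ and $K\bar\mu\le a$. Then $L_s/(1-\bar\mu_s)\le1$ for $s\ne k$, while the key term in (3) is at least 1. Hence $p=\mu$ obeys the rule.

For $1\le K<1/(1-\gamma)$, choose $z$ with $1-\gamma<z<1/K$. Take $L=(1,\gamma)$ and $a=(0,Kz)$, and let $\mu$ be the single stream $(0,z)$. The only possible blend is $p=\mu$. It fails because $\gamma/(1-z)>1$.

(c) Given $K\geq 1$, take an integer $D\ge2K$ and $D$ streams of equal weight, with concentrations $(0,d/(2KD))$, $d=1,\dots,D$. Let $a=(0,1/2)$ and $L=(1,\varepsilon)$, where $0<\varepsilon<1/(4KD)$.

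A blend $p\le K\mu$ gives weight at most $1/2$ to each stream. Its largest concentration of the second contaminant therefore exceeds the mean by at least $1/(4KD)$. The process adds at most $\varepsilon$ to that mean, so the rule fails. No $K$ is sufficient for all processes. □

The last strengthening keeps the combined wastewater stream but extends monotonicity to every component. It distinguishes fresh water from nearly clean wastewater, so its lower bound needs a separate argument.

**Theorem 7.** (Cost of Monotonicity of All Components). *Require every process to be saturated and, if it has precursors, to satisfy $c_P\le c$ in all components. The penalty is exactly 2, and this is already the value over plants with two processes and two contaminants.*

**Proof.** Consider the rule that a blend gives weight either 0 or 1 to the zero vector. In any blend $\mu$, either the zero vector or its complement has weight at least $1/2$. Conditioning on that part shows that $K=2$ is sufficient.

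Theorem 3 now gives a network with $W\le2W^*$ in which every process is saturated and takes only fresh water or only wastewater. In the second case $c_P=u\le c$.

For the lower bound, take

$$L_1=(1,0),\quad a_1=(0,0),\quad b_1=(1,1),$$

$$L_2=(0,1+\varepsilon),\quad a_2=(1,0),\quad b_2=(2,1).$$

Sending the outlet of process 1 to process 2, together with $\varepsilon$ units of fresh water, gives $W^*=1+\varepsilon$.

If both processes are saturated, process 1 takes exactly one unit of fresh water and $F_2=1+\varepsilon$. Process 2 must then take some fresh water. Any wastewater it takes is diluted in the first contaminant, which violates monotonicity. Hence there is no reuse and $W=2+\varepsilon$. Let $\varepsilon\to0$. □

**Example.** The plants of Theorem 4 are large, but stream monotonicity already excludes every optimal network for the data in Table 3.

**Table 3.** A plant with three processes and two contaminants.

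| Process | Contaminant | Load (kg/h) | Inlet limit (ppm) | Outlet limit (ppm) |
|---|---|---|---|---|
| 1 | A | 12 | 0 | 400 |
| | B | 0 | 0 | 400 |
| 2 | A | 0 | 0 | 200 |
| | B | 6 | 0 | 200 |
| 3 | A | 6 | 200 | 300 |
| | B | 0 | 100 | 200 |

Processes 1 and 2 each need 30 ton/h of fresh water. Sending both outlets to process 3 gives it the inlet $(200,100)$ and the outlet $(300,100)$ ppm. Hence $W^*=60$ ton/h. The key component A is monotone in the combined stream, but the stream from process 1 contains 400 ppm of it.

Now consider a stream-monotone network. There are two cases.

- If process 1 feeds process 3, its outlet contains at most 300 ppm of A. Then $F_1\ge40$ and $W\ge70$.
- Otherwise, let process 3 take a fraction $t$ of the outlet of process 2. Its inlet limit on B gives $30t\le F_3/2$, and its load of A gives $F_3\ge20$. Therefore
$$W-60\ge t(F_2-30)+f_3=F_3-30t\ge10 .$$

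The value 70 ton/h is attained by giving process 3 a feed of 10 ton/h from process 2 and 10 ton/h of fresh water. The ratio for this plant is $7/6$.

## 4. Conclusions

For loop-free networks, the conditions of Savelski and Bagajewicz (2003) can be sharpened to condition (5). In the sense of Corollary 2, nothing more can be required of the feed of a single process at no cost. The worst-case cost of any regular rule equals its largest dilution factor, so it can be found by studying one process. For key component monotonicity in each pipe, this cost is exactly $e$.

Two restrictions should be kept in mind. The upper bounds compare with the best loop-free network, and we have not extended them to optima that use recycles. The plants of Theorem 4 use a growing number of contaminants, so the penalties for a fixed number may be smaller. For stream monotonicity with two contaminants, our results place the penalty between $7/6$ and $e$.

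## Notation

| Symbol | Meaning |
|---|---|
| $a,\ b$ | maximum inlet and outlet concentrations |
| $u,\ c$ | inlet and outlet concentrations |
| $f,\ x,\ y,\ F$ | fresh, reuse, discharge and total flows |
| $G,\ L$ | base fresh water and contaminant load |
| $p,\ \mu$ | blends; a bar denotes the mean |
| $T$ | set of components at their outlet limits |
| $W,\ W^*$ | fresh water intake and its minimum |
| $\gamma$ | bound on the dominance ratio |
| $\kappa$ | dilution factor |
| $\Phi$ | least feasible flow for a blend |

*Subscripts:* $i,j,w$, processes; $s$, contaminant; $k$, key component; $d$, stream of a blend; $P$, combined wastewater.
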